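# When Reading Is Not Free: Asymptotically Exact Thermodynamic Costs of Classification with Single-Bit Access

Claude

*Autonomous unpublished manuscript*

## Abstract

What is the entropy cost of a decision when the data can be consulted only one bit at a time? We study finite Markov memories in which each transition channel is gated by at most one data bit. The expected number of attempted gated transitions is at most $B$, while memory size and time-dependent driving are unrestricted.

For every finite classification task and every error target above the optimal error, the least total entropy production is $(L^2+o(1))/B$ as $B\to\infty$. Here $L$ is the value of a Kantorovich-type dual problem over potentials on likelihood vectors.

We then evaluate the cost of search. Suppose that at most one of $m$ records satisfies a fixed nonconstant predicate $f$. As $m\to\infty$ and $B/m\to\infty$, detecting such a record with worst-case error below $\epsilon<1/2$ costs
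$$(4+o(1))\big(1-\epsilon-\sqrt{\epsilon(1-\epsilon)}\big)^2\,\mathrm{RC}(f)\,m/B,$$
where $\mathrm{RC}(f)$ is the least resistance–load product of a switching network for $f$.

Finally, detecting an all-ones row in an $m\times n$ matrix costs $\Theta(mn\min\{m,n\}/B)$ at fixed error, once $B$ exceeds a constant multiple of the numerator. For square matrices the numerator is the $3/2$ power of the input size, although classical query complexity and squared quantum query complexity are at most linear. Controller operation and reset are not charged.

## 1. Introduction

Which feature of a classification task determines the entropy needed to carry it out? Wu [1] showed that the necessary mutual information does not. In that model, however, the transition rates may depend arbitrarily on the whole observation. A binary rule with write probability $q$ then costs essentially $q^2$ divided by a mobility budget, however hard the rule is to evaluate. The classification has already been performed when the rates are chosen. Restricted control access is among the limitations listed in Ref. [1].

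Here the memory must do the classification itself. Each channel sees at most one bit of the data, and each attempt to use such a channel counts against a read budget $B$. The memory may be arbitrarily large, may be driven far from equilibrium, and may forget what it has read. A single protocol must now steer the distributions of all data words at once, so the problem no longer separates into independent transport problems.

We prove three results.

1. **A dual formula for every finite task** (Theorem 2). The product of $B$ and the least entropy production converges as $B\to\infty$. Its square root is the largest increase that accurate classification forces on a potential obeying one Lipschitz-type condition per gate. These potentials therefore give a complete method for lower bounds in this limit.

2. **An exact law for search** (Theorem 5). To detect one marked record among many, with many reads per record, it is asymptotically optimal to charge a fixed switching network slowly. This holds for every fixed nonconstant predicate, including the leading constant and its dependence on the error.

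3. **A sharp bound at every size** (Theorem 7). For the OR of $m$ conjunctions of $n$ bits, the cost is of order $mn\min\{m,n\}/B$ whenever this quantity is below a constant depending on the error. Its scaling is thus given by neither classical nor squared quantum query complexity, nor by their maximum.

The cost throughout is total entropy production during writing. Section 2 describes the earlier work and identifies the borrowed ideas.

## 2. Related work and attribution

**Transport and physical classification.** Van Vu and Saito [2] express minimum dissipation under full control through a discrete Wasserstein distance. Nagase and Sagawa [3] apply transport methods to measurement, and Wu [1] to classification. Hasegawa [4] bounds classification error by entropy production and activity without restricting how rates depend on the input. Aslyamov and Esposito [5] bound the number of tasks that one device can realize. These works do not determine the optimum under single-bit access. Our read budget also counts blocked attempts, so it differs from the mobility budget of Ref. [1].

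**Limited control.** Kolchinsky and Wolpert [6] derive bounds under protocol constraints. Refs. [7, 8] study optimal driving within a given set of controls. We also optimize over the memory and its transition graph.

**Brownian computation and search.** Dissipation inversely proportional to time is familiar from Bennett's Brownian computers [9] and from the $RC/\tau$ law of adiabatic circuits [10]. Perlner and Liu [11] argue that Brownian classical search matches the energy scaling of Grover search. Their branch-and-check construction already gives, up to logarithms, the order $mn^2$ for $m$ candidates with $n$-step checks. We add converses valid for all protocols in our model, together with the exact coefficient for each predicate.

**Switching networks.** Products of effective resistance and effective capacitance govern quantum algorithms based on $st$-connectivity [12–14]. Our load also charges conducting edges. For the conjunction of $n$ bits, their product is $n$ and ours is of order $n^2$.

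**Proof ideas.** Obtaining a thermodynamic potential by Hahn–Banach separation follows Feinberg and Lavine [15]. Removing a catalyst by reusing it is the cancellation argument of Lieb and Yngvason [16]; Belovs and Yolcu [17] use a related device for the quantum adversary bound. Local characterizations of an optimum over all protocols occur in interactive source coding [18]. Averaging over the position of a planted record is the direct-sum method of Ref. [19]. Labeling network vertices by states of knowledge is in the spirit of Potechin [20].

## 3. Statistical and physical problem setup

The data word $D$ lies in $\mathcal D\subseteq\{0,1\}^n$, and the label $Y$ lies in a finite set. A *task* is a finite family $\mathcal P$ of laws of $(Y,D)$ such that each $d\in\mathcal D$ has positive probability under some member. A single law gives Bayesian classification, including the repeated noisy observations of Ref. [1]. The point masses at $(F(d),d)$ give worst-case evaluation of a function $F$.

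Vectors are indexed by $\mathcal D$. Their products and exponentials are taken coordinatewise, and $|p|=\sum_dp_d$. We write $\mathbf 1_G$ for the indicator of $G$, $\mathbf 1_d$ for that of $\{d\}$, and $\mathbf 1=\mathbf 1_{\mathcal D}$.

An *encoder* is a finite list $K=(K_v)$ of nonnegative vectors with sum $\mathbf 1$. The entry $K_{v,d}$ is the probability that the final memory state $M$ equals $v$ given $D=d$. Its error is
$$\operatorname{err}(K)=\min_g\max_{P\in\mathcal P}P(g(M)\ne Y).$$
We call $K$ *feasible* if $\operatorname{err}(K)<\epsilon$.

A *protocol* has finitely many states and channels and starts in one reset state. A channel $e$ joins two states $u,v$ and operates exactly when the data word belongs to its gate $G_e$. There are two kinds:

- A *reading channel* has gate $\{d:d_i=0\}$ or $\{d:d_i=1\}$ for some $i$.
- A *blind channel* has gate $\mathcal D$.

The rates $r_e^\pm(t)\geq0$ on $[0,\tau]$ are bounded, piecewise continuous and independent of $d$. We require $(r_e^+-r_e^-)\ln(r_e^+/r_e^-)$ to be integrable, with value zero when both rates vanish. Parallel channels are allowed, so both the barrier and the energy difference of a transition may depend on a bit.

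Let $p(v,t)$ be the *likelihood vector* of state $v$, whose entry $d$ is the probability of occupying $v$ given $d$. For a channel from $u$ to $v$, put
$$a^e=r_e^+p(u),\qquad b^e=r_e^-p(v),\qquad J^e=(a^e-b^e)\mathbf 1_{G_e},\qquad \sigma^e_d=J^e_d\ln\frac{a^e_d}{b^e_d}. \tag{1}$$
The master equation moves the current $J^e$ from $u$ to $v$. The entropy production, in units of $k_{\rm B}$, and the expected number of reads are
$$\Sigma_d=\int_0^\tau\sum_e\sigma_d^e\,dt,\qquad N_d=\int_0^\tau\sum_{e\text{ reading}}(a_d^e+b_d^e)\,dt. \tag{2}$$
Set $\Sigma=\max_{P}\mathbb E_P\Sigma_D$ and $N=\max_{P}\mathbb E_PN_D$. The terminal encoder is $K_v=p(v,\tau)$, and the cost of the task is
$$\mathcal C(\epsilon,B)=\inf\{\Sigma:\ \operatorname{err}(K)<\epsilon,\ N\le B\}. \tag{3}$$

Rescaling time changes neither $\Sigma$ nor $N$. If the total attempt rate out of each state is capped by $\Lambda$, then $N\le\Lambda\tau$. All our lower bounds thus apply to such protocols with $B=\Lambda\tau$.

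## 4. Exact asymptotic cost for finite tasks

### 4.1 Potentials on likelihood vectors

Let $\mathcal S\subseteq\mathcal D$. A continuous function $\Phi:\mathbb R_+^{\mathcal S}\to\mathbb R$ is a *potential* if it is positively homogeneous of degree one, is $C^2$ on the open orthant, and there are finite weights $\chi_d$ with
$$|z^{\mathsf T}\nabla^2\Phi(p)z|\le\sum_{d\in\mathcal S}\chi_d\frac{z_d^2}{p_d}\qquad\text{for all }p>0\text{ and all }z. \tag{4}$$

In lower-bound proofs we may assume that all occupation probabilities are positive. To arrange this, start from a uniformly random state with a small probability $\eta$. The uniformly started process has probabilities bounded below, so its entropy production is finite by the integrability assumption. The function $(a-b)\ln(a/b)$ is jointly convex. Hence $\Sigma$, $N$ and the error increase by at most $O(\eta)$. The initial vectors remain multiples of $\mathbf 1$, so their total potential is still $\Phi(\mathbf 1)$.

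For each channel define $\hat a=a-J/2$ and $\hat b=b+J/2$. Then
$$\hat a=\hat b\ \text{ on the gate},\qquad \hat a+\hat b=a+b,\qquad J_d^2\le\hat a_d\sigma_d. \tag{5}$$
The last inequality holds because the logarithmic mean is at most the arithmetic mean.

**Lemma 1 (Potential balance).** *For every protocol and every potential, with all vectors restricted to $\mathcal S$,*
$$\Big|\sum_v\Phi(K_v)-\Phi(\mathbf 1)-\int_0^\tau\sum_eJ^e\cdot\big(\nabla\Phi(\hat b^e)-\nabla\Phi(\hat a^e)\big)dt\Big|\le\sum_{d\in\mathcal S}\chi_d\Sigma_d. \tag{6}$$
*A channel whose gate contains all of $\mathcal S$ or none of it contributes zero to the integral.*

*Proof.* The gradient is homogeneous of degree zero. The master equation therefore gives
$$\frac{d}{dt}\sum_v\Phi(p(v,t))=\sum_eJ^e\cdot\big(\nabla\Phi(b^e)-\nabla\Phi(a^e)\big).$$
Integrate (4) along the segments from $a$ to $\hat a$ and from $b$ to $\hat b$. Replacing $(a,b)$ by $(\hat a,\hat b)$ changes a term by at most
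$$\sum_d\chi_dJ_d^2\int_0^1\frac{ds}{a_d-sJ_d}=\sum_d\chi_d\sigma_d.$$
Integration in time proves (6). For the last claim, either $\hat a=\hat b$ or $J=0$ on $\mathcal S$. ∎

### 4.2 The dual formula

Let $\mathcal W$ be the set of mixtures, with positive coefficients, of the $D$-marginals of $\mathcal P$. For a Bayesian task it contains only the data distribution. For $\alpha,\beta\in\mathcal W$, let $\operatorname{Lip}(\alpha,\beta)$ consist of the potentials on $\mathbb R_+^{\mathcal D}$ such that
$$\sum_{d\in G}\frac{a_d}{\alpha_d}\big(\partial_d\Phi(a)-\partial_d\Phi(b)\big)^2\le\beta\cdot(a+b) \tag{7}$$
for every reading gate $G$ and all positive vectors $a,b$ that agree on $G$. Define
$$L(\epsilon)=\sup_{\alpha,\beta\in\mathcal W}\ \sup_{\Phi\in\operatorname{Lip}(\alpha,\beta)}\ \inf_{\operatorname{err}(K)<\epsilon}\Big[\sum_v\Phi(K_v)-\Phi(\mathbf 1)\Big]. \tag{8}$$
We call the inner infimum the *value* of $\Phi$. The formula involves no transition graph, rates or time.

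**Theorem 2 (Exact asymptotic cost).** *For every finite task that has a feasible encoder, $L(\epsilon)$ is finite and*
$$\lim_{B\to\infty}B\,\mathcal C(\epsilon,B)=L(\epsilon)^2.$$

Achievability rests on the following proposition, proved in Section 4.3.

**Proposition 3 (Completeness of potentials).** *Under the same assumption, let $V_\lambda$ be the infimum of $\frac12(\lambda\Sigma+N/\lambda)$ over protocols with feasible encoders. Then $V_\lambda$ is bounded for $\lambda\ge1$, and $\limsup_{\lambda\to\infty}V_\lambda\le L(\epsilon)$.*

*Proof of Theorem 2.* Let $\Phi\in\operatorname{Lip}(\alpha,\beta)$. By (5), (7) and Cauchy–Schwarz, a reading channel contributes at most $\sqrt{(\alpha\cdot\sigma)\,(\beta\cdot(a+b))}$ to the integrand of (6). A second application of Cauchy–Schwarz shows that every protocol with a feasible encoder satisfies
$$\operatorname{value}(\Phi)\le\sqrt{\Sigma N}+C_\Phi\Sigma, \tag{9}$$
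where $C_\Phi$ does not depend on the protocol. Thus $\liminf\Sigma N\ge L^2$ along any sequence of such protocols with $\Sigma\to0$.

Take protocols within $o(1)$ of $V_\lambda$ as $\lambda\to\infty$. They have $\Sigma\to0$ and bounded $\Sigma N$, so $L<\infty$. They also satisfy
$$\lambda\Sigma+N/\lambda\le2L+o(1),\qquad(\lambda\Sigma)(N/\lambda)\ge L^2-o(1).$$
Hence $\lambda\Sigma\to L$ and $N/\lambda\to L$.

Given $\eta>0$, choose $\lambda=B/(L+\eta)$. Then $N\le B$ for large $B$, and $B\Sigma\to L(L+\eta)$. This proves $\limsup B\,\mathcal C\le L^2$. In particular $\mathcal C\to0$, so (9) gives the matching lower limit. ∎

### 4.3 Completeness of potentials

*Proof of Proposition 3.*

*Step 1: price the conversion of ensembles.* Fix $\lambda\geq1$ and $\alpha,\beta$ in the closure of $\mathcal W$. An *ensemble* $\mu$ is a finite list of nonnegative vectors, and $\bar\mu$ denotes their sum. Addition of ensembles means concatenation. A protocol may be started from any ensemble, with extra empty states. Its *price* is
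$$\tfrac12\sum_d\big(\lambda\alpha_d\Sigma_d+\beta_dN_d/\lambda\big).$$

Suppose $\bar\mu=\bar\nu$. Let $\Gamma_\theta(\mu,\nu)$ be the infimal price of converting $\mu$ into $\theta\nu$ plus an arbitrary remainder, and put $\Gamma=\limsup_{\theta\uparrow1}\Gamma_\theta$. By linearity of the master equation, $\Gamma$ is positively homogeneous. Running protocols in succession or in parallel shows that it obeys the triangle inequality and is subadditive.

Consider the elementary conversions
$$(p)\leftrightarrow(sp,(1-s)p),\qquad (p)\leftrightarrow(p\mathbf 1_G,\ p\mathbf 1_{\mathcal D\setminus G}),$$
where $0<s<1$ and $G$ is a reading gate. In either direction, place the targets on fresh states and join the single state to the other two. Use blind channels in the first case and complementary gates in the second.

A channel from an initial vector $p'$ to a target $p''$ must carry a vector $z=s'p'\mathbf 1_{G_e}=s''p''\mathbf 1_{G_e}$, with scalars $s',s''\in(0,1]$. Put $x(t)=\sin^2(\pi t/2)$ and
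$$r^+=s'\Big(\lambda x+\frac{\dot x}{1-x}\Big),\qquad r^-=s''\lambda(1-x).$$
With initial vectors scaled by $1-x$ and targets by $x$, the fluxes on the gate are $z(\lambda x(1-x)+\dot x)$ and $z\lambda x(1-x)$. This path therefore solves the master equation. Stop when $x=\theta$.

Since $\dot x^2=\pi^2x(1-x)$, we have $\Sigma_d\le\pi^2p_d/\lambda$ and $N_d\le3(\lambda+1)p_d$. The second conversion thus has $\Gamma\le 8|p|$. The first uses no reads, and the parameter $\lambda$ in its rates can be replaced by an arbitrarily large number, so it has $\Gamma=0$.

We can read all $n$ bits, regroup the resulting multiples of the vectors $\mathbf 1_d$, and undo the reading. Consequently
$$\Gamma(\mu,\nu)\le16n|\bar\mu|. \tag{10}$$

*Step 2: extract an additive potential.* Protocols can be mixed by a blind split of the reset state, with arbitrarily small extra cost and error. Their vectors $(\mathbb E_P\Sigma_D,\mathbb E_PN_D)_{P\in\mathcal P}$ therefore form a set with convex closure. By the minimax theorem, we may choose $\alpha=\alpha_\lambda$ and $\beta=\beta_\lambda$ so that $V_\lambda$ is the infimal price of a protocol with a feasible encoder. Feasibility survives a small remainder, so $\Gamma(\mathbf 1,K)\ge V_\lambda$ for each feasible $K$. By (10), $V_\lambda$ is bounded.

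Form the real vector space generated by symbols $[p]$, for $p\geq 0$, subject to $[sp]=s[p]$ for $s\ge0$. Write $[\mu]$ for the sum of the symbols of an ensemble. Ensembles with the same image differ by splitting and merging proportional vectors, which is free. On the subspace of combinations whose vectors sum to zero, define the finite sublinear functional
$$\widehat\Gamma(w)=\inf\{\Gamma(\mu,\nu):[\nu]-[\mu]=w\}.$$

We claim that $\widehat\Gamma([K]-[\mathbf 1])=\Gamma(\mathbf 1,K)$. Suppose $[\nu]-[\mu]=[K]-[\mathbf 1]$. Append one vector to $\mu$ to obtain a catalyst $\gamma$ with $\bar\gamma=r\mathbf 1$. The ensembles $\mathbf 1+\nu$ and $K+\mu$ have the same image, so $\Gamma(\mathbf 1+\gamma,K+\gamma)\le\Gamma(\mu,\nu)$. Prepare $\gamma$, use it $k$ times, and convert it to $rK$. This gives
$$(k+r)\Gamma(\mathbf 1,K)\le k\Gamma(\mu,\nu)+32nr|\mathcal D|.$$
Letting $k\to\infty$ proves the claim.

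The Mazur–Orlicz theorem [21] states that a sublinear functional on a real vector space dominates a linear functional having the same infimum on any prescribed nonempty convex set. The set $\{[K]-[\mathbf 1]:K\text{ feasible}\}$ is convex. Let $\ell\le\widehat\Gamma$ be the resulting linear functional, and put
$$\Phi_\lambda(p)=\ell\Big([p]-\sum_dp_d[\mathbf 1_d]\Big).$$
This function is homogeneous, vanishes on the coordinate axes, and satisfies $|\Phi_\lambda(p)|\le16n|p|$. Its value is at least $V_\lambda$, and
$$\sum_{p\in\nu}\Phi_\lambda(p)-\sum_{p\in\mu}\Phi_\lambda(p)\le\Gamma(\mu,\nu). \tag{11}$$

*Step 3: obtain regularity uniformly in $\lambda$.* Join states with vectors $a,b$ by a reading channel with gate $G$ and unit rates. Let $J,\sigma$ be the initial quantities (1). In time $t_s=-\frac12\ln(1-2s)$, where $0<s<1/2$, the channel transfers $sJ$. The magnitude of each logarithmic force decreases meanwhile. By (11),
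$$\Phi_\lambda(a-sJ)+\Phi_\lambda(b+sJ)-\Phi_\lambda(a)-\Phi_\lambda(b)\le\frac{\lambda s}{2}\,\alpha\cdot\sigma+\frac{t_s}{2\lambda}\,\beta\cdot(a+b). \tag{12}$$

Fix $p>0$ and $d$. Put $\Delta=\pm\sqrt{p_d|p|}/\lambda$, with $\lambda$ large enough that $(n+1)|\Delta|\le p_d/2$. For $0\le k\le n$, let $p^{(k)}$ be $p$ restricted to the words sharing their first $k$ bits with $d$, plus $k\Delta\mathbf 1_d$. On the gate $\{d':d'_k=d_k\}$, the vectors $p^{(k)}$ and $p^{(k-1)}$ differ only in coordinate $d$.

Let $h$ have the sign of $\Delta$, with $|h|\le|\Delta|/4$. For $k=1,\dots,n$ in turn, use that gate to transfer $h\mathbf 1_d$ from state $k$ to state $k-1$. Each transfer has
$$s\le|h/\Delta|,\qquad t_s\le2s,\qquad|\ln(a_d/b_d)|\le\frac{5|\Delta|}{2p_d},\qquad\beta\cdot(a+b)\le3|p|.$$
The intermediate vectors are restored, and the last stays on a coordinate axis. Summing (12) yields
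$$\Phi_\lambda(p+h\mathbf 1_d)-\Phi_\lambda(p)\le5n|h|\sqrt{|p|/p_d}.$$

Both signs of $h$ are allowed. Hence, on each compact subset of the open orthant, the $\Phi_\lambda$ are uniformly Lipschitz for large $\lambda$. Pass to a subsequence along which $V_\lambda\to V:=\limsup V_\lambda$, the weights converge to some $\alpha,\beta$, and $\Phi_\lambda\to\Phi$ locally uniformly. Almost everywhere,
$$|\partial_d\Phi(p)|\le C\sqrt{|p|/p_d}. \tag{13}$$
Thus $\Phi$ extends continuously to the closed orthant. Every feasible encoder is a limit of feasible encoders with positive entries, so $\Phi$ has value at least $V$.

*Step 4: derive the gate condition.* Let $\xi$ have a smooth density supported in $[-\delta,\delta]^{\mathcal D}$, and write $F^\delta(p)=\mathbb EF(p\,\mathrm e^\xi)$. Then $\Phi_\lambda^\delta\to\Phi^\delta$ locally uniformly together with derivatives. Apply (12) to $a\mathrm e^\xi,b\mathrm e^\xi$, average, divide by $s$, and let $s\to0$. On any compact set of positive $a,b$, for large $\lambda$,
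$$J\cdot\big(\nabla\Phi^\delta_\lambda(b)-\nabla\Phi^\delta_\lambda(a)\big)\le\frac{\mathrm e^\delta}2\Big[\lambda\,\alpha_\lambda\cdot\sigma+\frac{\beta_\lambda\cdot(a+b)}\lambda\Big].$$
Now let $a=b$ on $G$, and let $z$ be any vector supported on $G$. Substitute $a+z/\lambda$ for $a$, multiply by $\lambda$, and pass to the limit:
$$z\cdot\big(\nabla\Phi^\delta(b)-\nabla\Phi^\delta(a)\big)\le\frac{\mathrm e^\delta}2\Big[\sum_{d\in G}\alpha_d\frac{z_d^2}{a_d}+\beta\cdot(a+b)\Big].$$

Mix $\alpha$ and $\beta$ with a fixed member of $\mathcal W$, given weight $\delta$, and keep the same names. Optimizing over $z$ shows that $F=(1-\delta)\mathrm e^{-\delta}\Phi^\delta$ satisfies (7). It also inherits (13). By (13), $|F(p)-\Phi(p)|\le C\delta|p|$. Since $\sum_v|K_v|=|\mathcal D|$, the value of $F$ is at least $V-O(\delta)$.

*Step 5: regularize the boundary.* It remains to secure (4). Fix $\delta$. For large $S$, let $s$ be uniform on $[-2S,-S]$ and put
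$$\widetilde F(p)=\mathbb EF(p+\mathrm e^s|p|\mathbf 1).$$
This function is homogeneous and smooth near the closed simplex. Its Hessian is therefore $O(1/|p|)$, so it is a potential. Let $\rho_p$ be the law of $\mathrm e^s|p|$. By (13),
$$|\widetilde F(p)-F(p)|\le C\mathrm e^{-S/2}|p|,\qquad\nabla\widetilde F(p)=\int\nabla F(p+h\mathbf 1)\,\rho_p(dh)+O(\mathrm e^{-S/2}).$$

Suppose $a=b$ on $G$ and, by symmetry, $|a|\ge|b|$. Write $\|g\|^2=\sum_{d\in G}a_dg_d^2/\alpha_d$. Up to $O(\mathrm e^{-S/2})$, the difference $\nabla\widetilde F(a)-\nabla\widetilde F(b)$ equals
$$\int\big[\nabla F(a+h\mathbf 1)-\nabla F(b+h\mathbf 1)\big]\rho_a(dh)+\int\nabla F(b+h\mathbf 1)\,(\rho_a-\rho_b)(dh).$$
By (7), the first term has norm at most $(\beta\cdot(a+b)+2\mathrm e^{-S}|a|)^{1/2}$.

In the second term, (13) bounds the norm of the integrand by $C(|b|+\mathrm e^{-S}|a|)^{1/2}$. The signed measure has total variation at most $2\min\{1,S^{-1}\ln(|a|/|b|)\}$. Because $\sqrt u\ln(1/u)$ is bounded on $(0,1]$, this term has norm $O(\sqrt{|a|}/S)$.

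Finally, $\beta\cdot(a+b)\ge|a|\min_d\beta_d$. Hence $\widetilde F/(1+C/S)\in\operatorname{Lip}(\alpha,\beta)$, with $C$ independent of $S$. Letting $S\to\infty$ and then $\delta\to0$ gives $L\ge V$. ∎

## 5. Search as a solvable special case

### 5.1 Switching networks

A *switching network* is a finite multigraph with a source and a sink. Each edge has a reading gate and a conductance $w_e>0$, and it conducts on $d$ when $d\in G_e$. Let $R_d$ be the effective resistance between source and sink. We use Dirichlet's principle [22]: $1/R_d$ is the minimum of
$$\sum_{e=uv\text{ conducting}}w_e(\varphi(u)-\varphi(v))^2$$
over $[0,1]$-valued functions equal to one at the source and zero at the sink. The *load* is
$$W_d=\sum_ew_e\cdot\#\{\text{endpoints of }e\text{ connected to the source on }d\}.$$
It is the capacitance that the source must charge if each switch has capacitance $w_e$ at either end.

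Let a predicate $f$ be specified by disjoint nonempty sets $X_0,X_1\subseteq\{0,1\}^n$ of unmarked and marked records. A network *computes* $f$ if its source and sink are connected on $X_1$ and disconnected on $X_0$. Define
$$\mathrm{RC}(f)=\inf_{\text{networks computing }f}\ \max_{x\in X_1}R_x\cdot\max_{y\in X_0}W_y. \tag{14}$$
Using one path for each marked record shows that this is finite. The indicator of the source component on $y$ gives $1/R_x\le W_y$, so $\mathrm{RC}(f)\ge1$.

The next lemma turns a network into a protocol. Its proof is in Appendix A.

**Lemma 4 (Charging a network).** *Consider a network with one or more sinks. Suppose that on each $d$ at most one sink is connected to the source, and that $R_d\le R$ when one is. Let $k\ge4$, $0<c<1$ and $\eta>0$. There is a protocol on the vertices, started at the source, with $N_d\le kRW_d$ and the following properties.*

1. *If no sink is connected, the sinks stay empty and $\Sigma_d\le\eta$.*
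2. *Otherwise the final mass outside the sinks is at most $(1-c)^2+3/k+\eta$, and*
$$\Sigma_d\le\frac4{k-3}\Big(c+\frac1{k(1-c)}\Big)^2+\eta.$$

### 5.2 Exact search cost

The data now consist of $m$ records from $X_0\cup X_1$, at most one of them marked. The label says whether a marked record is present. Let $\mathcal C_m$ be the worst-case cost (3), and put
$$\kappa(\epsilon)=4\big(1-\epsilon-\sqrt{\epsilon(1-\epsilon)}\big)^2.$$

**Theorem 5 (Resistance–load law).** *Fix $f$ and $0<\epsilon<1/2$. As $m\to\infty$ and $B/m\to\infty$,*
$$\mathcal C_m(\epsilon,B)=(1+o(1))\,\kappa(\epsilon)\,\mathrm{RC}(f)\,\frac mB.$$

*Proof.*

*Step 1: construct a protocol.* Take a network computing $f$, and let $R$ and $W$ be the two maxima in (14). Join $m$ copies at their sources, one copy for each record. The load is at most $mW+O(1)$.

Fix $0<\epsilon'<\epsilon$. Through a blind channel, move mass $\epsilon'$ to a state that answers 1. Apply Lemma 4 to the rest, with $(1-c)^2=\epsilon'/(1-\epsilon')$ and with $k\to\infty$ determined by $(1-\epsilon')kR(mW+O(1))=B$. Sinks answer 1 and the other network vertices answer 0.

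Taking $\eta=o(1/k)$, the error is at most $\epsilon'+o(1)$, and
$$\Sigma\le(1-\epsilon')\frac{4c^2+o(1)}k=(\kappa(\epsilon')+o(1))\frac{RWm}B.$$
This proves the upper bound. For the converse we may therefore consider only protocols with $\Sigma B=O(m)$.

*Step 2: isolate one record.* Fix $0<\rho<\mathrm{RC}(f)$. The load vectors $(W_y)_{y\in X_0}$ of networks computing $f$ with $\max_xR_x\le1$ form a convex set: scale two networks by $\theta$ and $1-\theta$ and connect them in parallel. The minimax theorem and a small perturbation give a law $P_0$ of full support on $X_0$ such that
$$\max_{x\in X_1}R_x\cdot\mathbb E_{P_0}W_y\ge\rho\quad\text{for every network computing }f. \tag{15}$$

Choose a position $i$ uniformly, and draw the other records independently from $P_0$. Condition on these choices, and index data words by record $i$. Let $\Sigma_y^{(i)}$ and $N_y^{(i)}$ be the parts of (2) due to channels that read record $i$. Denote their $P_0$-averages by $\bar\Sigma$ and $\bar N$. Each channel reads at most one record, so averaging over the choices gives
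$$\mathbb E\bar\Sigma\le\Sigma/m,\qquad\mathbb E\bar N\le B/m. \tag{16}$$
By (5) and Cauchy–Schwarz, the total current of the unmarked records through these channels satisfies
$$I:=\sum_{y\in X_0}\int\sum_{e\text{ reads }i}|J_y^e|\,dt\le C\sqrt{\bar\Sigma\bar N}. \tag{17}$$
In this proof, $C$ may depend on $f$, $P_0$ and the parameters $\delta,S$ below. It does not depend on $m$, $B$ or the protocol.

*Step 3: extract a network from the protocol.* Fix $0<\delta<1/4$, and let $\xi$ have a smooth density supported in $[-\delta^2,\delta^2]^{X_0}$. For a positive vector $q$, put
$$A_s(q)=\{y\in X_0:\ s\le\ln q_y+\xi_y<s+\delta\}.$$
Take the subsets of $X_0$ as vertices, with source $X_0$ and sink $\varnothing$. For each gate $G$ of record $i$ and each ordered pair $A\ne A'$, insert an edge with gate $G$ and conductance
$$\int dt\sum_{e:\,G_e=G}\mathbb E_\xi\,\frac1\delta\int_{\mathbb R}\mathrm e^s\,\mathbf 1\{A_s(\hat a^e)=A,\ A_s(\hat b^e)=A'\}\,ds. \tag{18}$$
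The sum runs over channels reading record $i$, and edges of zero conductance are omitted.

Since $\hat a=\hat b$ on $G$, every edge has $A\cap G=A'\cap G$. On $y\in X_0$, all vertices connected to the source therefore contain $y$, and the sink is disconnected. Moreover,
$$\frac1\delta\int_{\mathbb R}\mathrm e^s\mathbf 1\{y\in A_s(q)\}\,ds\le\mathrm e^\delta q_y,$$
so $W_y\le\mathrm e^\delta N_y^{(i)}$.

Either some $x\in X_1$ has $R_x=\infty$, or the network computes $f$ and (15) applies. In both cases there is $x\in X_1$ with
$$1/R_x\le\mathrm e^\delta\bar N/\rho. \tag{19}$$
Let $\varphi$ be a Dirichlet minimizer for this $x$.

*Step 4: turn the voltage into a potential.* For $S>1$, define
$$\psi(q)=\mathbb E_\xi\Big(\frac1\delta\int_0^S\mathrm e^s\varphi(A_s(q))^2ds\Big)^{1/2},\qquad\Phi(p,p_x)=\int_{p_x}^\infty\psi(p/z)\,dz,$$
where $p$ and $q$ are indexed by $X_0$.

In the variables $\ln q_y$, the function $\psi$ is a bounded function convolved with a smooth density. Its derivatives are thus bounded uniformly in $\varphi$. A derivative in $\ln q_y$ vanishes unless $\ln q_y\in[-1,S+2]$, and $\psi$ vanishes if no coordinate lies in that range.

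Differentiation under the integral now shows that $\nabla\Phi$ is bounded and that $\partial_d^2\Phi=O(1/p_d)$. A mixed derivative $\partial_d\partial_{d'}\Phi$ is $O(1/p_d)$ and vanishes unless $p_d/p_{d'}$ lies in a fixed compact subset of $(0,\infty)$. Hence $\Phi$ is a Lipschitz potential on $\mathcal S=X_0\cup\{x\}$, with weights $\chi_d\le C$.

Apply Lemma 1. Only channels reading record $i$ contribute, and their $X_0$-coordinates contribute at most $CI$. For a channel open on $x$, write $u=\hat a_x=\hat b_x$. We have $\partial_x\Phi(\hat a)=-\psi(\hat a/u)$, and likewise for $\hat b$. The triangle inequality in $L^2$, Jensen's inequality and the shift $s\mapsto s+\ln u$ give
$$u\big(\psi(\hat a/u)-\psi(\hat b/u)\big)^2\le\mathbb E_\xi\frac1\delta\int_{\mathbb R}\mathrm e^s\big(\varphi(A_s(\hat a))-\varphi(A_s(\hat b))\big)^2ds.$$
Sum over these channels and integrate in time. By (18), the right side becomes the Dirichlet energy $1/R_x$. Using $J_x^2\le u\sigma_x$, Cauchy–Schwarz and (19), we obtain
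$$\sum_v\Phi(K_v)-\Phi(\mathbf 1)\le\sqrt{\mathrm e^\delta\Sigma\bar N/\rho}+CI+C\Sigma. \tag{20}$$

*Step 5: use the accuracy.* The set $A_s(r\mathbf 1)$ equals $X_0$ when $\delta^2\le\ln r-s<\delta-\delta^2$. It is empty unless $-\delta^2\le\ln r-s\le\delta+\delta^2$. Thus $\psi(r\mathbf 1)$ is always at most $(1+O(\delta))\sqrt r$, vanishes for $r<\mathrm e^{-\delta}$, and equals $(1+O(\delta))\sqrt r$ for $\mathrm e^\delta\le r\le\mathrm e^S$. Integration gives
$$\big|\Phi(h\mathbf 1,u)-2(h-\sqrt{hu})_+\big|\le\eta h,\qquad\eta=O(\delta+\mathrm e^{-S/2}), \tag{21}$$
with an absolute implied constant.

The laws for two records $y,y'\in X_0$ solve the master equation of the channels that do not read record $i$, with additional source terms of total $\ell^1$ norm at most $2I$. Markov evolution contracts $\ell^1$, so $\sum_v|K_{v,y}-K_{v,y'}|\le2I$. Fix one $y$. Lipschitz continuity and (21) give
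$$\sum_v\Phi(K_v)-\Phi(\mathbf 1)\ge2\sum_v\big(K_{v,y}-\sqrt{K_{v,y}K_{v,x}}\big)_+-2\eta-CI.$$
The states answering 0 have mass $H>1-\epsilon$ on $y$ and mass below $\epsilon$ on $x$. Restrict the sum to them. By Cauchy–Schwarz, the first term on the right is at least $2(H-\sqrt{H\epsilon})\ge\sqrt{\kappa(\epsilon)}$.

Combine this with (20), and average using (16) and (17):
$$\sqrt{\kappa(\epsilon)}-2\eta\le\sqrt{\frac{\mathrm e^\delta\Sigma B}{\rho m}}+\frac{C\sqrt{\Sigma B}}m+C\Sigma.$$
The last two terms tend to zero because $\Sigma B=O(m)$ and $B/m\to\infty$. Now let $\delta\to0$, $S\to\infty$ and $\rho\uparrow\mathrm{RC}(f)$. ∎

### 5.3 Same information, different search costs

**Proposition 6 (Two exact coefficients).** *For the disjunction and conjunction of $n$ bits,*
$$\mathrm{RC}(\mathrm{OR}_n)=n,\qquad\mathrm{RC}(\mathrm{AND}_n)=\frac1n\Big(\sum_{k=0}^{n-1}\sqrt{2k+1}\Big)^2\sim\frac89n^2.$$

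*Proof.* For $\mathrm{OR}_n$, the network of $n$ parallel unit edges gives the upper bound. Conversely, consider the edges leaving the source component on the all-zero record. On the record whose only one is at $j$, only those with gate $\{d_j=1\}$ conduct. Their total conductance is therefore at least $1/\max_xR_x$. Summing over $j$ gives the lower bound.

For $\mathrm{AND}_n$, let $y_j$ be the record whose only zero is at $j$. Call the number of $j$ for which a vertex is connected to the source on $y_j$ its *level*. The source has level $n$ and the sink has level zero. An edge with gate $\{d_j=1\}$ conducts on every $y_l$ with $l\ne j$, so the levels of its endpoints differ by at most one.

Let $w_k$ be the total conductance of such edges between levels $k$ and $k+1$. Restricting Dirichlet's principle to functions of the level gives $R_{1^n}\ge\sum_k1/w_k$. The average load of the $y_j$ is at least $\sum_kw_k(2k+1)/n$. Cauchy–Schwarz yields the lower bound.

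For equality, use $n$ parallel paths that test the bits in the $n$ cyclic orders. Give the edge between distances $k$ and $k+1$ from the sink the conductance $(2k+1)^{-1/2}/n$. Each $y_j$ then attains the bound, and further zeros only reduce the load. ∎

## 6. A sharp bound for a two-level rule

Theorem 5 fixes the record length before letting $m$ grow. The next result is uniform in both sizes and makes no promise about the input. The data form an arbitrary $m\times n$ binary matrix, and the label says whether some row consists entirely of ones. Let $\mathcal C_{m,n}$ be the worst-case cost.

**Theorem 7 (Cost of an OR of conjunctions).** *Fix $0<\epsilon<1/2$, and put $T=mn\min\{m,n\}$. There are $c_1,c_2>0$, depending only on $\epsilon$, such that for all $m,n\ge1$,*
$$\mathcal C_{m,n}(\epsilon,B)\ge c_1\min\{1,T/B\}\quad(B>0),\qquad\mathcal C_{m,n}(\epsilon,B)\le c_2T/B\quad(B\ge c_2T).$$

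*Proof.*

*Step 1: give two protocols.* With $1-c=k^{-1/2}$ and small $\eta$, Lemma 4 has entropy production at most $17/k$ and misses a connected sink with probability at most $5/k$.

First use $m$ parallel paths of $n$ unit edges with a common sink, each path testing one row for ones. Here $R=n$ and $W_d\le2mn$. With $k=B/(2mn^2)$, both the error and $\Sigma$ are $O(mn^2/B)$.

Alternatively, treat the rows in succession. For each row use $n$ parallel unit edges that conduct on zeros, so that $R=1$ and $W_d\le2n$. The sink of one stage is the source of the next. The last sink answers 0 and all other states answer 1. With $k=B/(2mn)$, both the error and $\Sigma$ are $O(m^2n/B)$. The better of the two protocols proves the upper bound.

*Step 2: choose a potential.* Isolate row $i$ as in Step 2 of Theorem 5, with $P_0$ uniform on the single-zero rows $y_1,\dots,y_n$. Then (16) holds. Let $x$ be the all-ones row, and abbreviate the index $y_j$ to $j$. Constants now depend only on $\epsilon$.

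Fix $\theta\in(2\epsilon,1)$. Take a smooth function $0\le g\le1$ supported in $[\theta,1/\theta]$ with $g(1)=1$. Take a smooth function $\Psi$ on $[0,1]$ that vanishes on $[0,1/2]$ and satisfies $0\le\Psi(u)\le u$ and $\Psi(1)=1$. Put
$$q_j=p_j/p_x,\qquad u=\frac1n\sum_jg(q_j),\qquad\Phi(p)=p_x\Psi(u).$$
With $\zeta_j=z_j-q_jz_x$, its Hessian form is
$$z^{\mathsf T}\nabla^2\Phi\,z=\frac1{p_x}\Big[\Psi''(u)\Big(\frac1n\sum_jg'(q_j)\zeta_j\Big)^2+\frac{\Psi'(u)}n\sum_jg''(q_j)\zeta_j^2\Big].$$
Hence (4) holds with $\chi_x=C$ and $\chi_j=C/n$, and the right side of (6) is at most $C\Sigma$.

Initially $\Phi(\mathbf 1)=1$. Accuracy gives $\sum_v\min\{K_{v,x},K_{v,j}\}\le2\epsilon$, while $p_xg(q_j)\le\min\{p_x,p_j\}/\theta$. Thus $\sum_v\Phi(K_v)\le2\epsilon/\theta<1$.

*Step 3: bound each channel.* The gradient is
$$\partial_x\Phi=\Psi(u)-\frac{\Psi'(u)}n\sum_lq_lg'(q_l),\qquad\partial_l\Phi=\frac{\Psi'(u)g'(q_l)}n.$$
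It vanishes unless $u>1/2$, in which case $p_x\le\frac2{\theta n}\sum_lp_l$. In addition, $\partial_l\Phi$ vanishes unless $p_l\le p_x/\theta$.

For a channel reading row $i$, put $\bar a=\frac1n\sum_l(a_l+b_l)$ and $\bar\sigma=\frac1n\sum_l\sigma_l$. The preceding observations and (5) show that every coordinate $d$ contributing to (6) has $\hat a_d\le C\bar a$. Therefore $|J_d|\le C\sqrt{\bar a\sigma_d}$. There are two cases.

- Suppose the gate requires bit $j$ to be one. Then $\hat a$ and $\hat b$ differ only in coordinate $j$, which carries no current. The derivative $\partial_x\Phi$ changes by $O(1/n)$, and each $\partial_l\Phi$ with $l\ne j$ changes by $O(1/n^2)$. The contribution has magnitude at most $Cn^{-1}\sqrt{\bar a(\sigma_x+\bar\sigma)}$.

- Suppose the gate requires bit $j$ to be zero. Then only coordinate $j$ carries current. The contribution has magnitude at most $Cn^{-1}\sqrt{\bar a\sigma_j}\le C\sqrt{\bar a\bar\sigma/n}$.

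Lemma 1 and Cauchy–Schwarz now give
$$1-\frac{2\epsilon}\theta\le\frac{C\sqrt{\Sigma\bar N}}n+C\sqrt{\frac{\bar\Sigma\bar N}n}+C\Sigma.$$
After averaging with (16), the right side is at most
$$C\sqrt{\Sigma B}\Big(\frac1{n\sqrt m}+\frac1{m\sqrt n}\Big)+C\Sigma\le2C\sqrt{\Sigma B/T}+C\Sigma.$$
One of the last two terms is therefore bounded below by a positive constant. ∎

## 7. Discussion

### 7.1 Why information does not determine the cost

The two searches in Proposition 6 both determine one noiseless binary label. Under a uniform label prior they have the same information threshold, and under unrestricted access they have the same transport cost [1]. With single-bit access, their asymptotic costs differ by a factor that grows like $8n/9$.

The proof of Theorem 5 explains the asymmetry. An efficient search cannot afford an appreciable current through every unmarked record. A marked record must reveal itself through its own current, and that current must cross enough gates to exclude every unmarked alternative. One gate suffices for a disjunction, whereas a conjunction needs $n$. Sending the current through the unmarked records instead gives the coefficient $m^2n$. Theorem 7 shows that, at low dissipation, no other strategy improves on the better of these two by more than a constant factor.

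### 7.2 Implications for Brownian and quantum search

In the accounting of Ref. [11], a Brownian implementation of $Q$ sequential quantum queries has a dissipation–time product of order $Q^2$. For single-bit records, Theorem 5 gives a classical coefficient of the same order $m$ as Grover search.

This agreement ends at depth two. The rule of Theorem 7 has quantum query complexity $O(\sqrt{mn})$ [23], and $mn$ classical queries suffice. For $m=n$, the classical query complexity and the squared quantum query complexity are both $O(n^2)$, while the classical dissipation coefficient is of order $n^3$.

## 8. Limitations

Theorem 2 is a limit for a fixed task and gives no rate of convergence. Its achievability proof is nonconstructive and does not bound the memory size. The dual problem is infinite-dimensional, and we give no efficient method for evaluating it in general. Theorem 5 assumes a fixed predicate and at most one marked record.

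The upper bounds may use fast transitions out of rarely occupied states. They respect the read budget, but we do not claim the same coefficients under a rate cap with $\Lambda\tau=B$. Blind transitions produce entropy but are not counted as reads. The controller, the preparation of the reset state, and later erasure are outside the cost.

## 9. Conclusion

Under single-bit access, the least entropy production of every feasible finite classification task has an exact dual description at large read budget. For search over many records with a fixed predicate, the coefficient is an explicit function of the error times the resistance–load product of the best switching network. For an OR of conjunctions, potentials give the sharp low-dissipation order at every size, including a $3/2$ power law for square inputs.

## Appendix A. Complete proof of the charging lemma

*Proof of Lemma 4.*

*Step 1: define the rates.* Take $\tau=1$, and put
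$$q_*(t)=1-(1-ct)^2,\qquad z=\frac{q_*}{1-q_*}.$$
For small $\zeta>0$, assign weight $\pi_u=1$ to the source, $\pi_u=\zeta+z(t)$ to each sink, and $\pi_u=\zeta$ to each inner vertex. The rate from $u$ along an edge $e$ is $kRw_e/\pi_u$. These rates obey detailed balance with data-independent energies $-\ln\pi_u$.

Fix $d$, and put $h_u=p_d(u)/\pi_u$. Then
$$\frac d{dt}(\pi_uh_u)=kR\sum_{e=uv\text{ conducting}}w_e(h_v-h_u). \tag{22}$$
The weights are nondecreasing, so the maximum principle gives $0\le h\le1$. Also $h$ vanishes outside the source component. Therefore $N_d\le kRW_d$.

Differentiating $\sum_u\pi_uh_u\ln h_u$, which is initially zero, gives
$$\Sigma_d=-\sum_u\pi_uh_u\ln h_u\Big|_{t=1}-\int_0^1\dot z\sum_{u\text{ a sink}}h_u\,dt. \tag{23}$$
If no sink is connected, the source keeps mass $1-O(\zeta)$, and (23) is $O(\zeta)$.

*Step 2: eliminate the inner vertices.* Suppose that a sink is connected. By (22), the source and sink masses are Lipschitz in time, uniformly in $\zeta$. Every sequence $\zeta\to0$ thus has a subsequence along which they converge uniformly to $1-q$ and $q$, and $h$ converges weak-$*$.

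At inner vertices, the left side of (22) tends to zero in distributions. The limit of $h$ is therefore harmonic there for almost every $t$. Its boundary values are $h_{\rm in}=1-q$ and $h_{\rm out}=q/z$. With $k'=kR/R_d\ge k$, it follows that
$$\dot q=k'(h_{\rm in}-h_{\rm out})=k'(1-q/q_*),\qquad q(0)=0.$$
The expression (23) converges to its counterpart for this two-state system, which equals $\int_0^1\dot q\ln(h_{\rm in}/h_{\rm out})\,dt$.

*Step 3: bound the two-state system.* The right side of the equation for $q$ is decreasing in $q$. Since $\dot q_*\ge0$ and $\ddot q_*=-2c^2$, the function $q_*$ is a supersolution and $q_*\big(1-(\dot q_*+2/k')/k'\big)$ is a subsolution. Comparison gives
$$0\le\dot q\le\dot q_*+2/k'\le3.$$
Consequently $1-q(1)\le(1-c)^2+3/k$. Moreover, $h_{\rm out}=(1-\dot q/k')(1-ct)^2$, so
$$\dot q\ln\frac{h_{\rm in}}{h_{\rm out}}\le\frac{\dot q^2}{k'h_{\rm out}}\le\frac1{k-3}\Big(2c+\frac2{k(1-c)}\Big)^2.$$
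These bounds hold for every subsequential limit. There are finitely many data words, so one sufficiently small $\zeta$ achieves them within $\eta$ for all $d$. ∎
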